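# How Small Can the Source Sample Be When Testing Transfer Learning Sufficiency?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning is called sufficient if the coefficient vector of a logistic target model lies in the span of the $K$ coefficient vectors of a $(K+1)$-class logistic source model. Lin et al. (2023) test this hypothesis in dimension $p$ using $n\gtrsim p$ target observations and $N\gg n^2p$ source observations. We determine how small $N$ can be. We assume that $K$ is fixed, that the coefficients are bounded and nondegenerate, and that the two covariate laws are unknown, possibly different, sub-Gaussian and well conditioned. When $p=O(n)$, the minimax separation radius tends to zero if and only if $N\gg\sqrt p$ for a binary source, and if and only if $N\ge p^{1-o(1)}$ for a source with three or more classes. The second barrier persists if the target law is known, but it disappears for Gaussian source covariates. More generally, let $M=\max(n,N)$ for a binary source and $M=N$ otherwise. If $\min(n,N)\ge p^{1/2+\eta}$ for a fixed $\eta>0$ and $M\le p/\log^2p$, the radius decays exponentially in $\log p/\log(p/M)$. Our upper and lower bounds match up to constants in the exponent.

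## 1. INTRODUCTION

A classifier trained on a large dataset is often reused as a feature extractor for a new task. Its fitted logits replace a covariate of high dimension, and a small model is fitted on top of them. The user would like to know whether this reduction has discarded anything that predicts the new response. Both datasets carry information on that question, and it is not obvious how large each must be.

Much of the statistical work on transfer learning concerns estimation (Li et al., 2022; Tian and Feng, 2023). Lin et al. (2023) formulated the testing problem. Their source model is a multinomial logistic regression with coefficient matrix $\mathbb B\in\mathbb R^{p\times K}$, and their target model is a binary logistic regression with coefficient $\theta$. Sufficiency means that $\theta$ lies in the column space $\mathcal S(\mathbb B)$. They plug the source maximum likelihood estimator into a target score statistic, and derive its null distribution when $p=O(n)$ and $n^2p/N\to0$. These conditions force $N\gg p^3$, and smaller source samples are left as an open problem. Shimizu (2026) gives a different test of transferability, based on several pretrained embeddings.

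We find the point beyond which no test works. It lies below the dimension, where the source maximum likelihood estimator typically does not exist, and it depends on the number of source classes. With two classes, the samples are interchangeable: if both have size at least $p^{1/2+\eta}$, it is necessary and sufficient that *either* has size $p^{1-o(1)}$ or more. With three or more classes, the *source* must be that large, and no amount of target data can replace it.

The closest earlier work concerns functionals of a single regression. Verzelen and Gassiat (2018) showed that an unknown design covariance makes explained variance much harder to estimate. Kong and Valiant (2018) obtained upper and lower bounds of the form $p^{1-\Theta(1/\log(1/\epsilon))}$ on the sample size needed for accuracy $\epsilon$ in a well conditioned linear model. They also treated logistic regression with Gaussian covariates. Chen et al. (2024) study generalized linear models with $p$ proportional to the sample size, for Gaussian covariates and for certain linear transforms of independent coordinates.

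The form of our exponent, and the idea of estimating a polynomial approximation without bias, come from this line of work. Those results do not decide the present problem. Indeed, for Gaussian source covariates with unknown covariance and $p=O(n)$, we show that $N\gg\sqrt p$ suffices for every $K$. The barrier for three classes needs a non-Gaussian example, and the matching test must handle general sub-Gaussian covariates.

Section 2 gives the model, the lower bounds, the test and the resulting thresholds. Section 3 lists the questions that remain. All proofs are in the Appendix.

## 2. THE LIMITS OF SUFFICIENCY TESTING

### 2.1. The Testing Problem

We observe $n$ independent copies of $(X,Y)$ and, independently, $N$ independent copies of $(X^*,Y^*)$. Here $X,X^*\in\mathbb R^p$, $Y\in\{0,1\}$, $Y^*\in\{0,\dots,K\}$, and
$$
\log\frac{P(Y=1\mid X)}{P(Y=0\mid X)}=X^\top\theta,\qquad
\log\frac{P(Y^*=k\mid X^*)}{P(Y^*=0\mid X^*)}=X^{*\top}\beta_k\quad(1\le k\le K).
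$$
Write $\mathbb B=(\beta_1,\dots,\beta_K)$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{\psi_2}=\sup_{\|u\|=1}\|u^\top X\|_{\psi_2}$ for the sub-Gaussian norm. Fix $K$ and $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. The model consists of all pairs of laws satisfying two conditions.

**(A1)** Both $X$ and $X^*$ have mean zero, sub-Gaussian norm at most $L$, and covariance matrix at least $L^{-1}I$.

**(A2)** The singular values of $\mathbb B$ and the norm $\|\theta\|$ lie in $[L^{-1},L]$.

These imply conditions (C2)–(C5) of Lin et al. (2023), by the truncation argument and moment bounds of Appendix B. The lower bounds in (A2) are not among their listed conditions. They ensure that our negative results are not caused by collinear or vanishing coefficients. As in that paper, $X$ and $X^*$ may have different laws.

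We measure insufficiency by $\Delta=\min_\gamma\|\theta-\mathbb B\gamma\|$. Define the minimax risk and the separation radius by
$$
\mathcal R(\rho)=\inf_\psi\Big\{\sup_{\Delta=0}E\psi+\sup_{\Delta\ge\rho}E(1-\psi)\Big\},\qquad
\rho^*=\inf\{\rho>0:\mathcal R(\rho)\le0.1\}.
$$
The infimum is over all tests $\psi$, and an empty supremum is zero, so that $\rho^*\le L$. Thus $\rho^*\to0$ means that every fixed amount of insufficiency eventually becomes detectable. Put
$$
m=\min(n,N,p),\qquad
M=\begin{cases}\max(n,N),&K=1,\\ N,&K\ge2,\end{cases}\qquad
\ell=\frac{\log p}{\log(p/M)}\quad(M<p).
$$
Limits are taken as $p\to\infty$. Positive constants $c,C$ depend only on $K$ and $L$ and may change between appearances.

### 2.2. Lower Bounds

**Theorem 1.** *Assume (A1)–(A2).*

*(a) Uniformly over sample sizes with $M\le p/\log^2p$, we have $\mathcal R(e^{-22\ell})\to1$. In particular, $\rho^*\ge e^{-22\ell}$ for large $p$. If $K\ge2$, this holds even when the law of $(X,Y)$ is known.*

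*(b) If $p\ge2K$, then $\rho^{*2}\ge c\min(1,\sqrt p/n)$. If also $K=1$, the same bound holds with $N$ in place of $n$.*

The proof is in Appendix A. Part (b) is the usual dense detection bound (see Ingster et al., 2010), and part (a) is the main result. For example, if $K\ge2$ and $N\le p^{1-\delta}$ for a fixed $\delta>0$, no test can asymptotically beat guessing at the constant separation $e^{-22/\delta}$.

The role of the third class can be seen as follows. For $K=1$, sufficiency makes $\beta_1$ a multiple of $\theta$, so the target determines $\beta_1$ up to a scalar. For $K=2$, the relation $\theta=(\beta_1+\beta_2)/2$ leaves the whole vector $\beta_1-\beta_2$ free. In our example, a binary covariate changes the variance of two Gaussian blocks. Its coefficient in $\beta_1+\beta_2$ is then governed by the difference of two Mahalanobis distances, about which the target says nothing.

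### 2.3. A Test That Needs No Consistent Source Estimator

Call $(X,S)$ a *signed pair with coefficient $\beta$* if $S\in\{-1,0,1\}$ and
$$P(S=1\mid X)=e^{X^\top\beta}P(S=-1\mid X).$$
The target gives one signed pair, with $S=2Y-1$ and coefficient $\theta$. The source gives $K$ pairs, with $S=I(Y^*=k)-I(Y^*=0)$ and coefficient $\beta_k$. For each pair define
$$
F(b)=E\{SX\exp(-SX^\top b/2)\}.
$$
This is the score of the exponential loss, which vanishes at the logistic coefficient (Friedman et al., 2000). Unlike the logistic score, it is an entire function of $b$.

If $M=N$, we call the source the *inner* sample and the target the *outer* sample. Otherwise $K=1$, and we exchange the two roles. Let $f(\gamma)$ be the outer score, evaluated at $\mathbb B\gamma$ in the first case and at $\theta\gamma$ in the second. Sufficiency holds exactly when $f$ vanishes somewhere in $\{\|\gamma\|\le L^2\}$. We estimate $\|f(\gamma)\|^2$ directly.

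A *marked tree* $\tau$ is a rooted tree with ordered children, in which each child of the root has a mark in $\{1,\dots,K\}$. Descendants inherit that mark. The root uses the outer signed pair, and a vertex with mark $k$ uses the $k$th inner pair. Starting from the leaves, give a vertex whose $d\ge0$ children have values $v_1,\dots,v_d$ the value
$$
\frac{(-1/2)^d}{d!}\,E\Big\{S^{d+1}X\prod_{l=1}^dX^\top v_l\Big\}.\tag{2.1}
$$
Let $v_\tau$ be the value of the root and $|\tau|$ the number of other vertices. Let $\gamma^\tau$ be the product of the $\gamma_k$ over the marks of the root's children.

Fix an integer $D$ with $1\le D\le M/2$. Form $2D$ disjoint inner batches of size $\lfloor M/(2D)\rfloor$ and two disjoint outer batches of size $\lfloor m/2\rfloor$. Compute $\widehat v_\tau$ by replacing each expectation in (2.1) with a batch average. The root uses the first outer batch, and the other vertices use distinct batches among the first $D$ inner ones. The remaining batches give an independent copy $\widehat v'_\tau$.

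For a constant $\alpha=\alpha(K,L)>0$ chosen in Appendix B, put
$$
\varphi(\xi)=-\alpha\log\{1-(1-e^{-1/\alpha})\xi\},\qquad w(\xi)=\frac{\varphi(\xi)}{1-\varphi(\xi)}.
$$
Let $a_k$ be the sum of the Taylor coefficients of $w(\xi)^k$ of degrees $0,\dots,D$. Define
$$
\widehat f(\gamma)=\sum_{|\tau|\le D}a_{|\tau|}\gamma^\tau\widehat v_\tau,\qquad
T=\min_{\|\gamma\|\le L^2}\widehat f(\gamma)^\top\widehat f'(\gamma),
$$
where $\widehat f'$ is built from the $\widehat v'_\tau$.

**Theorem 2.** *Assume (A1)–(A2), $m\ge2$ and $1\le D\le M/2$. For suitable constants $c,C,C'$, put*
$$
\varepsilon_D=Ce^{-cD}+\Big\{C\Big(1+\frac{Dp}{M}\Big)\Big\}^D\frac{\sqrt p}{m}.
$$
*The test that rejects when $T>\varepsilon_D$ has size at most $0.05$. Its power is at least $0.95$ whenever $\Delta^2\ge C'\varepsilon_D$. Hence $\rho^{*2}\le C'\varepsilon_D$.*

The proof is in Appendix B. The first term is an approximation error and the second is a stochastic error. The guarantee differs in kind from that of Lin et al. (2023). We control size and power in finite samples with a conservative threshold, whereas they obtain a limiting null distribution.

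### 2.4. The Sample Size Thresholds

Choosing $D$ in Theorem 2 and comparing with Theorem 1 gives the following.

**Theorem 3.** *Assume (A1)–(A2) and fix $\eta\in(0,1/2)$.*

*(a) If $\min(n,N)\ge p^{1/2+\eta}$ and $M\le p/\log^2p$, then for large $p$,*
$$e^{-22\ell}\le\rho^*\le Ce^{-c\eta\ell}.$$

*(b) If $\min(n,N)\ge p^{1/2+\eta}$, then $\rho^*\to0$ if and only if $\liminf\log M/\log p\ge1$.*

*(c) If $p=O(n)$, then $\rho^*\to0$ if and only if*
$$
N/\sqrt p\to\infty\quad\text{when }K=1,\qquad\qquad
\liminf\frac{\log N}{\log p}\ge1\quad\text{when }K\ge2.
$$

The proof is in Appendix C. Part (c) covers the target regime of Lin et al. (2023). In that regime, for $K\ge2$, part (a) shows that the source size needed to detect a small fixed insufficiency $\rho$ is $p^{1-\Theta(1/\log(1/\rho))}$.

Our last result shows that an unknown covariance matrix alone does not explain the gap between two and three classes.

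**Theorem 4.** *Restrict the model (A1)–(A2) to Gaussian $X^*$ with unknown covariance. Then, for every fixed $K$, the bound on $\rho^*$ in Theorem 2 holds with $M=\max(n,N)$. In particular, $p=O(n)$ and $N/\sqrt p\to\infty$ imply $\rho^*\to0$.*

The proof is in Appendix D.

## 3. CONCLUDING REMARKS

Under (A1)–(A2) and $p=O(n)$, sufficiency can be tested with fewer source observations than covariates. The critical exponent of $p$ is $1/2$ for a binary source and $1$ for any larger fixed number of classes.

Three questions remain. First, our bounds need not match when $\min(n,N)=p^{1/2+o(1)}$, and we have not determined the radius when $M>p/\log^2p$. Second, the example for $K\ge2$ uses different source and target covariate laws, and the threshold for a common law may be smaller. Last, our test depends on $L$ through constants that we have not optimized. Practical use would require a calibration computed from the data.

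## APPENDIX

### Appendix A. Proof of Theorem 1

We use two standard facts. First, the singular values of a $q\times r$ standard Gaussian matrix, $r\le q$, satisfy
$$
P\big(\max_j|s_j-\sqrt q|>\sqrt r+x\big)\le2e^{-x^2/2}\tag{A.1}
$$
(Davidson and Szarek, 2001, Theorem II.13). Second, for $V,V'\succeq I$, the Gaussian Kullback–Leibler formula and Pinsker's inequality give
$$
\mathrm{TV}\{\mathcal N(0,V),\mathcal N(0,V')\}\le2\|V-V'\|_F.\tag{A.2}
$$

We begin by hiding the functional $h(\mu,\Sigma)=\mu^\top\Sigma^{-1}\mu$, which Fan et al. (2019) studied mainly under sparsity. The next lemma is a counterpart of the regression lower bound of Kong and Valiant (2018). Matching spectral moments is an established device for such bounds; see also Thépaut and Verzelen (2021). We need $h$ to be exactly constant under each prior, and the number of matched moments to be allowed to grow. We obtain both from a prior whose posterior is a truncated Gaussian.

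**Lemma 1.** *Let $1\le s\le3q/\log^2q$ and $D=1+\lceil4\log q/\log(q/s)\rceil$. For large $q$, there are numbers $h_0,h_1\in[1/2,1]$ with $h_0-h_1\ge8^{-D}$, and priors $\Pi_0,\Pi_1$ on $(\mu,\Sigma)$ in dimension $q$, with the following properties.*

*(i) Under $\Pi_i$, we have $\|\mu\|=1$, $I\preceq\Sigma\preceq2I$ and $h(\mu,\Sigma)=h_i$.*

*(ii) Given $(\mu,\Sigma)$, observe independent vectors with laws $\mathcal N(t_j\mu,\Sigma)$, $1\le j\le s$. The total variation distance between the two mixtures tends to zero as $q\to\infty$, uniformly in $s$ and in $t_1,\dots,t_s\in[-2,2]$.*

*Proof.* Apply an orthogonal transformation across the observations, and then add one centered observation. It suffices to treat
$$
x_0\sim\mathcal N(t\mu,\Sigma),\qquad x_1,\dots,x_s\sim\mathcal N(0,\Sigma),\qquad 0\le t\le2\sqrt s.
$$
Put $r=D+1$ and $\delta=r^2s/q$. Since $r=O(\log q/\log\log q)$, we have $\delta\to0$ uniformly.

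**Step 1. Matching moments.** For $0\le j\le D$, let
$$\lambda_j=j/D,\qquad\nu_j=(-1)^j2^{1-D}\binom Dj.$$
Define unit vectors $a^{(0)},a^{(1)}\in\mathbb R^r$ by $a_j^{(0)}=\max(\nu_j,0)^{1/2}$ and $a_j^{(1)}=\max(-\nu_j,0)^{1/2}$. Set $h_i=\sum_j(a_j^{(i)})^2/(1+\lambda_j)$.

A $D$th difference annihilates polynomials of lower degree. Also,
$$\sum_j(-1)^j\binom Dj\frac1{x+j}=\frac{D!}{x(x+1)\cdots(x+D)}.$$
Taking $x=D$, we obtain
$$
\sum_j\nu_j\lambda_j^k=0\quad(0\le k<D),\qquad
h_0-h_1=2^{1-D}\binom{2D}{D}^{-1}\ge8^{-D}.\tag{A.3}
$$

**Step 2. The priors.** Let $\Lambda=\mathrm{diag}(\lambda_j)$ and $A=\Lambda(I+\Lambda)^{-1}$. Let $\mathsf G$ be the law of a $q\times r$ matrix $U$ with independent $\mathcal N(0,1/q)$ entries. Write $\Gamma=U^\top U$ and $\mathcal E=\{\|\Gamma-I\|\le1/2\}$. On $\mathcal E$, define
$$
\chi=-\log\det\{I-\Lambda(\Gamma-I)\}-\mathrm{tr}\{\Lambda(\Gamma-I)\}.
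$$
For $|x|\le1/2$ we have $0\le-\log(1-x)-x\le x^2$. Applying this to the eigenvalues of $\Lambda^{1/2}(\Gamma-I)\Lambda^{1/2}$ gives $0\le\chi\le\|\Gamma-I\|_F^2$.

Draw $U$ from the law
$$\Pi(dU)\propto 1_{\mathcal E}\,e^{s\chi/2}\,\mathsf G(dU),$$
and put $O=U\Gamma^{-1/2}$. Define $\Pi_i$ by $\mu=Oa^{(i)}$ and $\Sigma=I+O\Lambda O^\top$. The columns of $O$ are orthonormal, so (i) holds.

The normalizing constant of $\Pi$ is at least $\mathsf G(\mathcal E)\ge1/2$. By (A.1), on $\mathcal E$ we have $\|\Gamma-I\|\le3(\sqrt r+Z)/\sqrt q$, for a variable $Z\ge0$ with $\mathsf G(Z>x)\le2e^{-x^2/2}$. Thus $s\|\Gamma-I\|_F^2\le18\delta(1+Z^2)$, and
$$
sE_\Pi\|\Gamma-I\|_F^2\le36\delta\,E_{\mathsf G}\big\{(1+Z^2)e^{9\delta(1+Z^2)}\big\}=O(\delta).\tag{A.4}
$$

**Step 3. A nearby experiment.** Write $a$ for either $a^{(i)}$. Given $U$, generate independently
$$
x_1,\dots,x_s\sim\mathcal N\{0,(I-UAU^\top)^{-1}\},\qquad
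x_0=U(ta+\Lambda^{1/2}\zeta)+g,\tag{A.5}
$$
where $\zeta$ and $g$ are independent standard Gaussian vectors. The original experiment is (A.5) with $O$ in place of $U$.

All the covariance matrices involved have eigenvalues in $[1,4]$, and
$$\|U-O\|_F=\|\Gamma^{1/2}-I\|_F\le\|\Gamma-I\|_F.$$
Given $U$, the Kullback–Leibler divergence between the two experiments is therefore at most $Cs\|\Gamma-I\|_F^2$. By (A.4), passing to (A.5) changes each mixture by $O(\sqrt\delta)$ in total variation.

In (A.5), the law of $x_1,\dots,x_s$ does not depend on $a$. It remains to compare the conditional laws of $x_0$.

**Step 4. The posterior.** Let $\Xi=\sum_{i=1}^sx_ix_i^\top$. We have
$$\det(I-UAU^\top)=\det(I-A\Gamma)=\det(I-A)\det\{I-\Lambda(\Gamma-I)\},$$
so the determinant in the likelihood cancels the one in the prior. Given $x_1,\dots,x_s$, the columns $u_j$ of $U$ have density proportional to
$$
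1_{\mathcal E}\prod_j\exp\{-u_j^\top P(\lambda_j)u_j/2\},\qquad
P(\lambda)=(q+s\lambda)I-\frac{\lambda}{1+\lambda}\Xi.
$$

Let $\mathbb X$ have rows $x_1^\top,\dots,x_s^\top$. Given $U$, their covariance exceeds $I$ by a positive semidefinite matrix of trace at most $3r$. Hence (A.1) gives
$$E\|\mathbb X\mathbb X^\top/q-I\|\le C\sqrt{s/q}+3sr/q\le C\sqrt{s/q}.$$
Put $\kappa=(s/q)^{1/3}$. By Markov's inequality, with probability tending to one, the $s$ nonzero eigenvalues of $\Xi$ have the form $q(1+y)$ with $|y|\le\kappa$. Fix such data.

The matrices $qP(\lambda)^{-1}$ have a common eigenbasis. Their eigenvalues are
$$
\frac1{1+\kappa^3\lambda}\quad(q-s\text{ times}),\qquad
\frac{1+\lambda}{1-y\lambda+\kappa^3\lambda(1+\lambda)}\quad(\text{one for each }y).\tag{A.6}
$$
For large $q$, each $V_j=P(\lambda_j)^{-1}$ is thus positive definite, with $\|V_j\|\le3/q$ and $\mathrm{tr}\,V_j=1+O(s/q)$. For independent $u_j\sim\mathcal N(0,V_j)$, it follows that
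$$E\|\Gamma-I\|_F^2\le C(r^2/q+rs^2/q^2)=O(\delta).$$
Removing the restriction to $\mathcal E$ therefore changes the posterior by $O(\delta)$ in total variation.

**Step 5. The law of $x_0$.** Under the unrestricted posterior and given $\zeta$, the vector $x_0$ is centered Gaussian with covariance
$$I+\sum_j(ta_j+\lambda_j^{1/2}\zeta_j)^2V_j.$$
Since $\|V_j\|_F\le3/\sqrt q$, (A.2) shows that replacing $\zeta$ by zero costs at most $C(t\sqrt r+r)/\sqrt q=O(\sqrt\delta)$. After this replacement, the covariances for the two choices of $a$ differ by $t^2\sum_j\nu_jV_j$.

Let $R=1/(4\kappa)$, which exceeds $2$ for large $q$. Each function in (A.6) is holomorphic and bounded by $4R$ on $|\lambda|\le R$. On $[0,1]$ it is therefore within $8R^{1-D}$ of its Taylor polynomial of degree $D-1$. By (A.3) and $\sum_j|\nu_j|=2$,
$$
t^2\Big\|\sum_j\nu_jV_j\Big\|_F\le64\sqrt q\,(4\kappa)^{D-1}\le\frac{64}{\sqrt q}.
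$$
The last inequality uses $4\kappa\le(s/q)^{1/4}$ for large $q$, and the definition of $D$. Applying (A.2) once more proves (ii). ∎

**Proof of part (a).** Write $\epsilon=h_0-h_1\le1/2$. We construct a null prior and an alternative prior with $\Delta\ge\epsilon/3$ whose mixtures are asymptotically indistinguishable.

**Step 1. The example for $K\ge2$.** Apply Lemma 1 with $q=\lfloor(p-1-K)/2\rfloor$ and $s=N$. Let $X^*=(W,Z,H_1,H_2)$, where $W\in\{-1,1\}$, $H_1,H_2\in\mathbb R^q$, and $Z$ has the remaining dimension, which is at least $K$. With $e_k$ the coordinate vectors of the $Z$ block, define

- $\sigma_1=1$, $\sigma_2=-1$, and $\sigma_k=0$ for all other $k$;
- $d_0=0$, $d_1=d_2=e_1$, and $d_k=e_k$ for $k\ge3$;
- $v_1=(3+W)/2$ and $v_2=(3-W)/2$.

Take $W$ uniform, and let
$$
P(Y^*=k\mid W)\propto\exp\Big\{\frac{\|d_k\|^2}2-d_k^\top\bar d+\frac{\sigma_k^2}2(v_1h_0+v_2h_1)\Big\}.
$$
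Here $\bar d$ is chosen so that $\bar d=Ed_{Y^*}$. Such a point exists by Brouwer's theorem on the convex hull of the $d_k$. Given $W$ and $Y^*=k$, draw independently
$$
Z\sim\mathcal N(d_k-\bar d,I),\qquad H_j\sim\mathcal N(\sigma_kv_j\mu_j,\;v_j\Sigma_j)\quad(j=1,2).
$$
The parameters $((\mu_1,\Sigma_1),(\mu_2,\Sigma_2))$ have prior $\Pi_0\otimes\Pi_1$ under the null and $\Pi_1\otimes\Pi_0$ under the alternative. In both cases the target has $X\sim\mathcal N(0,I)$ and $\theta=(0,e_1,0,0)$.

Put $b_j=\Sigma_j^{-1}\mu_j$, so that $1/2\le\|b_j\|\le1$. By Bayes' formula, the log odds of class $k$ against class $0$ are
$$
d_k^\top Z+\sigma_k(b_1^\top H_1+b_2^\top H_2)
+\frac{\sigma_k^2}{2}\Big[v_1\{h_0-h(\mu_1,\Sigma_1)\}+v_2\{h_1-h(\mu_2,\Sigma_2)\}\Big].
$$
The square bracket equals $0$ under the null and $\epsilon W$ under the alternative. So the source model is exactly logistic, with
$$\beta_k=(\sigma_k^2u,\;d_k,\;\sigma_kb_1,\;\sigma_kb_2),$$
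where $u=0$ under the null and $u=\epsilon/2$ under the alternative.

The vectors $\beta_1+\beta_2,\ \beta_1-\beta_2,\ \beta_3,\dots,\beta_K$ are orthogonal. It follows that the singular values of $\mathbb B$ lie in $[1,2]$ and that $\Delta=u/\sqrt{1+u^2}$. Thus $\Delta=0$ under the null and $\Delta\ge\epsilon/3$ under the alternative.

We next check (A1). Classes $1$ and $2$ are equally likely given $W$, so $EH_j=0$ and hence $EX^*=0$. Given $(W,Y^*)$, the vector $(Z,H_1,H_2)$ is Gaussian with bounded mean and covariance between $I$ and $4I$. This bounds $\|X^*\|_{\psi_2}$ by an absolute constant. For a unit vector $x=(x_0,x')$, the $L^2$ norm of $x^\top X^*$ is at least $\|x'\|$ by conditioning. It is also at least $|x_0|-C\|x'\|$ by the triangle inequality. This gives an absolute lower bound on the covariance.

Finally, the target data and the triples $(W_i,Y_i^*,Z_i)$ have the same law for all parameter values. Given these, the vectors $H_{ij}/\sqrt{v_j(W_i)}$, for $j=1,2$, form two independent experiments of the type in Lemma 1, with $|t_i|\le\sqrt2$. The total variation distance between the two mixtures therefore tends to zero. The target law was fixed throughout, so knowing it does not help.

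**Step 2. The example for $K=1$.** Apply Lemma 1 with $q=p-1$ and $s=n+N$. Draw one pair $(\mu,\Sigma)$ from $\Pi_0$ under the null and from $\Pi_1$ under the alternative. Put $b=\Sigma^{-1}\mu$. Both covariates have the form $(W,H)$ with $W\in\{-1,1\}$. For the source, let
$$
P(W=w,Y^*=y)\propto e^{h_0w(y-1/2)},\qquad H\mid W,Y^*\sim\mathcal N\{(W+Y^*-\tfrac12)\mu,\Sigma\}.
$$
For the target, let $W$ and $Y$ be independent and uniform, and let $H\mid W,Y\sim\mathcal N\{(Y-\frac12)\mu,\Sigma\}$.

Both covariates are centered by symmetry, and the rest of (A1) follows as in Step 1. Bayes' formula gives
$$\theta=(0,b),\qquad\beta_1=(h_0-h(\mu,\Sigma),\,b),$$
so (A2) holds. Under the null, $\Delta=0$. Under the alternative, $\Delta=\epsilon\|b\|/(\epsilon^2+\|b\|^2)^{1/2}\ge\epsilon/3$. The labels and signs have the same law for all parameter values. Given them, Lemma 1 applies to the pooled vectors $H_i$, with $|t_i|\le3/2$.

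**Step 3. The separation.** In both examples, for large $p$, we have $s\le3q/\log^2q$ and $q/s\ge(p/M)^{1/2}$. Since $\ell\ge1$, this gives $D\le2+8\ell\le10\ell$. Therefore
$$\epsilon/3\ge8^{-10\ell}/3\ge e^{-22\ell}.$$
The two error probabilities of any test sum to at least one minus the total variation distance between the mixtures. This proves (a).

**Proof of part (b).** Let $q=p-K$ and $\rho^2=\min(1,\sqrt q/n)$. Take $X^*\sim\mathcal N(0,I)$ and $\mathbb B=(e_1,\dots,e_K)$. Let $Y$ be uniform and $X\mid Y\sim\mathcal N\{(Y-\frac12)\theta,I\}$.

We compare $\theta=e_1$ with $\theta=e_1+\rho v$, where $v$ is uniform on $\{0\}^K\times\{\pm q^{-1/2}\}^q$. The chi-square divergence of the mixture from the null is
$$\cosh^q\{n\rho^2/(4q)\}-1\le e^{1/32}-1.$$
Hence $\mathcal R(\rho)>0.9$. For $K=1$, exchange the roles of the two samples. The alternative then has $\Delta\ge\rho/\sqrt2$. ∎

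### Appendix B. Proof of Theorem 2

The proof continues a ridge path analytically and expands it over trees. The tree expansion is the classical one for implicit equations. The change of variable $\varphi$ is taken from the interpolation method of Barvinok (2016, Section 2.2).

**Step 1. The score.** For any of our signed pairs, put
$$\pi(X)=\{P(S=1\mid X)P(S=-1\mid X)\}^{1/2}.$$
Then
$$
F(b)=2E\big[\pi(X)X\sinh\{X^\top(\beta-b)/2\}\big].
$$
So $F(\beta)=0$, and $-\nabla F(b)\succeq E\{\pi(X)XX^\top\}$ for every real $b$.

Let $\mathcal A$ be the event that all logits of the model have absolute value at most $C_1$. For a large constant $C_1$, sub-Gaussianity and the Cauchy–Schwarz inequality give $E\{(u^\top X)^21_{\mathcal A^c}\}\le1/(2L)$ for all unit vectors $u$. On $\mathcal A$, each class probability is at least $e^{-2C_1}/(K+1)$. Hence, for some constant $c_0\in(0,1]$ and all real $b$,
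$$
-\nabla F(b)\succeq c_0I,\qquad\|F(b)\|\ge c_0\|b-\beta\|.
$$
For $K=1$, the distance from $\beta_1$ to the line through $\theta$ is $\Delta\|\beta_1\|/\|\theta\|$. By (A2), either choice of inner sample therefore gives
$$
\min_{\|\gamma\|\le L^2}\|f(\gamma)\|=0\ \text{ if }\Delta=0,\qquad
\|f(\gamma)\|\ge c_1\Delta\ \text{ for all }\gamma,\tag{B.1}
$$
where $c_1=c_0/L^2$.

By Hölder's inequality and sub-Gaussianity, $F$ is entire on $\mathbb C^p$. On each fixed ball, $F$ and its first two derivatives are bounded in operator norm, uniformly in $p$.

**Step 2. A holomorphic path.** For $z\in[0,1]$, let $b(z)$ minimize the strongly convex function
$$(1-z)\|b\|^2/2+2zE\exp(-SX^\top b/2).$$
It is the unique real zero of $\Phi(b,z)=(1-z)b-zF(b)$. We have $b(0)=0$ and $b(1)=\beta$. Comparing the objective at $b(z)$ and at $\beta$ gives $\|b(z)\|\le\|\beta\|\le L$.

Fix $z_0\in[0,1]$. Put $J=\nabla_b\Phi(b(z_0),z_0)\succeq c_0I$ and $\Psi_z(b)=b-J^{-1}\Phi(b,z)$. For complex $b$ and $z$ within distance one of $b(z_0)$ and $z_0$,
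$$
\|\nabla\Psi_z(b)\|\le C\{\|b-b(z_0)\|+|z-z_0|\},\qquad
\|\Psi_z(b(z_0))-b(z_0)\|\le C|z-z_0|.
$$
So there are constants $r_0,r_1\in(0,1)$ with the following property. For $|z-z_0|<r_0$, the map $\Psi_z$ sends the ball of radius $r_1$ about $b(z_0)$ into itself and is a $1/2$-contraction there.

Its fixed point is a uniform limit of iterates that are holomorphic in $z$ and real for real $z$. The fixed point is thus holomorphic, and it equals $b(z)$ on $[0,1]$. By the identity theorem, these local extensions agree on overlaps. Hence $b(z)$ is holomorphic, with norm at most $L+1$, on the $r_0$-neighborhood of $[0,1]$.

**Step 3. The approximation error.** Take $\alpha=r_0/2$ and
$$R=\frac{1-e^{-1-1/\alpha}}{1-e^{-1/\alpha}}>1.$$
Then $\varphi(0)=0$ and $\varphi(1)=1$. For $|\xi|\le R$, we have $-\alpha\log2\le\mathrm{Re}\,\varphi\le1+\alpha$ and $|\mathrm{Im}\,\varphi|\le\pi\alpha/2$. So $\varphi(\xi)$ lies in the neighborhood found in Step 2.

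Let $b_1,\dots,b_K$ be the paths of the inner pairs. For $\|\gamma\|\le L^2$, the function
$$
G_\gamma(\xi)=F_{\rm outer}\Big(\sum_k\gamma_kb_k(\varphi(\xi))\Big)
$$
is holomorphic and bounded by $C$ on $|\xi|\le R$, and $G_\gamma(1)=f(\gamma)$. Let $f_D(\gamma)$ be its Taylor polynomial of degree $D$, evaluated at $\xi=1$. Cauchy's estimates give
$$
\sup_{\|\gamma\|\le L^2}\|f_D(\gamma)-f(\gamma)\|\le CR^{-D}.\tag{B.2}
$$

Near $\xi=0$, each path satisfies $b_k=wF_k(b_k)$, where $w=w(\xi)$ and $F_k$ is the $k$th inner score. The degree-$d$ term of a score is (2.1) with all arguments equal. Comparing powers of $w$ shows inductively that the coefficient of $w^j$ in $b_k$ is the sum of the values of all ordered rooted trees with $j$ vertices, each marked $k$. Substituting into the outer score gives the formal series $G_\gamma=\sum_\tau w^{|\tau|}\gamma^\tau v_\tau$. Since $w(\xi)^j=O(\xi^j)$,
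$$
f_D(\gamma)=\sum_{|\tau|\le D}a_{|\tau|}\gamma^\tau v_\tau.
$$

There are at most $(4K)^j$ marked trees with $|\tau|=j$. Also $|w|\le1$ on a fixed small disc, so Cauchy's estimates give $|a_j|\le C^D$. Therefore
$$
\sum_{|\tau|\le D}\ \sup_{\|\gamma\|\le L^2}|a_{|\tau|}\gamma^\tau|\le C^D.\tag{B.3}
$$

**Step 4. The variance at one vertex.** For a random vector $\widehat v$, write
$$\omega(\widehat v)=\|E\widehat v\|^2+p\|\mathrm{cov}(\widehat v)\|.$$

**Lemma 2.** *Let $(X_i,Q_i)$, $1\le i\le s$, be independent copies of $(X,Q)$, where $\|X\|_{\psi_2}\le L$ and $|Q|\le1$. Let $\widehat v_1,\dots,\widehat v_d$ be independent of this batch and of each other. Put*
$$
\widehat v=\frac1{s\,d!}\sum_{i=1}^sQ_iX_i\prod_{l=1}^dX_i^\top\widehat v_l,\qquad
\bar\omega=\prod_{l=1}^d\omega(\widehat v_l).
$$
*Then $\|E\widehat v\|^2\le C^{d+1}\bar\omega$ and $\|\mathrm{cov}(\widehat v)\|\le C^{d+1}(s^{-1}+p^{-1})\bar\omega$.*

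*Proof.* Let $v_l$ and $V_l$ be the mean and covariance of $\widehat v_l$. Let $(X',Q')$ be an independent copy of $(X,Q)$, and put $k=2d+2$. Sub-Gaussianity, Minkowski's inequality and conditioning give, in turn,
$$
\|u^\top X\|_{L^k}\le C\sqrt k\|u\|,\qquad
\big\|\|X\|\big\|_{L^k}\le C\sqrt{kp},\qquad
\|X^\top VX'\|_{L^k}\le Ck\sqrt p\|V\|.
$$
Hölder's inequality then yields $\|E\widehat v\|^2\le(Ck)^{d+1}\bar\omega/(d!)^2$.

Fix a unit vector $u$ and condition on the $\widehat v_l$. The expected conditional variance of $d!\,u^\top\widehat v$ is at most
$$
s^{-1}E\Big[(u^\top X)^2\prod_l\{(X^\top v_l)^2+X^\top V_lX\}\Big]\le(Ck)^{d+1}\bar\omega/s.
$$
The variance of its conditional mean equals
$$
\sum_{\emptyset\ne\mathcal I\subseteq\{1,\dots,d\}}E\Big[QQ'(u^\top X)(u^\top X')\prod_{l\in\mathcal I}X^\top V_lX'\prod_{l\notin\mathcal I}(X^\top v_l)(X'^\top v_l)\Big].
$$

If $|\mathcal I|\ge2$, Hölder's inequality bounds the term by $(Ck)^{d+1}p^{-|\mathcal I|/2}\bar\omega\le(Ck)^{d+1}\bar\omega/p$.

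If $\mathcal I=\{l\}$, the term is $y^\top V_ly$, where $y=E\{QX(u^\top X)\prod_{j\ne l}X^\top v_j\}$. Taking inner products of $y$ with unit vectors gives $\|y\|^2\le(Ck)^{d+1}\prod_{j\ne l}\|v_j\|^2$. This term is therefore also at most $(Ck)^{d+1}\bar\omega/p$.

There are at most $2^d$ terms, and $2^d(Ck)^{d+1}/(d!)^2\le C^{d+1}$ after enlarging $C$. ∎

**Step 5. Size and power.** Distinct vertices of a tree use independent batches. So $E\widehat v_\tau=v_\tau$, and Lemma 2 applies at every vertex.

At an inner vertex with $d$ children, $\omega$ is at most $C^{d+1}(1+Dp/M)$ times the product of the children's $\omega$. The sum of $d+1$ over all vertices is $2|\tau|+1$. Put $\Omega=\{C(1+Dp/M)\}^D$. Applying Lemma 2 at the root and using $m\le p$, we get
$$
\|v_\tau\|^2\le\Omega,\qquad\|\mathrm{cov}(\widehat v_\tau)\|\le\Omega/m\qquad(|\tau|\le D).
$$
The two copies are independent, so for any two such trees,
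$$
\mathrm{var}(\widehat v_\tau^\top\widehat v'_{\tau'})\le\frac{p\Omega^2}{m^2}+\frac{2\Omega^2}{m}\le\frac{3p\Omega^2}{m^2}.
$$
Together with (B.3), this gives
$$
E\sup_{\|\gamma\|\le L^2}\Big|\widehat f(\gamma)^\top\widehat f'(\gamma)-\|f_D(\gamma)\|^2\Big|\le C^D\Omega\frac{\sqrt p}m.\tag{B.4}
$$

Let $\delta_1$ be the right side of (B.2), and let $\delta_2$ be twenty times the right side of (B.4). Choose the constants in $\varepsilon_D$ so that $\delta_1^2+\delta_2\le\varepsilon_D$. By Markov's inequality, the supremum in (B.4) is at most $\delta_2$ with probability at least $0.95$.

On this event, (B.1) gives $T\le\delta_1^2+\delta_2\le\varepsilon_D$ if $\Delta=0$. If instead $c_1\Delta\ge3\sqrt{\varepsilon_D}$, it gives
$$T\ge(c_1\Delta-\delta_1)^2-\delta_2\ge3\varepsilon_D.$$
This proves the theorem. ∎

### Appendix C. Proof of Theorem 3

**Part (a).** The lower bound is Theorem 1(a). For the upper bound, take $D=\lfloor\eta\ell/4\rfloor$. If $D=0$, the claim follows from $\rho^*\le L$.

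Otherwise, for large $p$, we have $D\le\log p\le(p/M)^{1/2}$ and $D\le M/2$. Hence $C(1+Dp/M)\le(p/M)^2$. The second term of $\varepsilon_D$ is then at most
$$(p/M)^{2D}p^{-\eta}\le p^{-\eta/2}\le e^{-\eta\ell/2}.$$
The first term is at most $Ce^{-c\eta\ell}$, so Theorem 2 gives the claim.

**Part (b).** Suppose $\liminf\log M/\log p\ge1$. For each fixed $D$, the second term of $\varepsilon_D$ is at most $p^{-\eta+o(1)}$. Thus $\limsup\rho^{*2}\le Ce^{-cD}$ for every $D$, and $\rho^*\to0$.

If the condition fails, then $M\le p^{1-\delta}$ along a subsequence, for some $\delta>0$. Along that subsequence, Theorem 1(a) eventually gives $\rho^*\ge e^{-22/\delta}$. This direction needs no lower bound on $n$ or $N$.

**Part (c).** For $K\ge2$, necessity was just proved, and sufficiency follows from (b). For $K=1$, necessity follows from Theorem 1(b). For sufficiency, note that $p/M=O(1)$ and $\sqrt p/m\to0$. So again $\limsup\rho^{*2}\le Ce^{-cD}$ for every $D$. ∎

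### Appendix D. Proof of Theorem 4

If $N\ge n$, apply Theorem 2. Otherwise take the target as the inner sample and the source as the outer sample.

Let $\Sigma^*=\mathrm{cov}(X^*)$, let $\pi_k=P(Y^*=k\mid X^*)$, and put $\pi=(\pi_1,\dots,\pi_K)^\top$. Define $\overline W=E\{\mathrm{diag}(\pi)-\pi\pi^\top\}$. The Cauchy–Schwarz inequality gives $\mathrm{diag}(\pi)-\pi\pi^\top\succeq\pi_0\,\mathrm{diag}(\pi)$. The truncation in Step 1 of Appendix B then gives $\overline W\succeq cI$.

By Gaussian integration by parts,
$$
\widetilde F(b,\gamma):=E\Big[X^*\Big\{X^{*\top}b-\sum_{k=1}^K\gamma_kI(Y^*=k)\Big\}\Big]=\Sigma^*(b-\mathbb B\overline W\gamma).
$$
So $f(\gamma)=\widetilde F(\theta,\gamma)$ satisfies (B.1), with a larger constant in place of the radius $L^2$.

Let $b(z)$ be the target path, and repeat Step 3 of Appendix B for $G_\gamma(\xi)=\widetilde F(b(\varphi(\xi)),\gamma)$. Because $\widetilde F$ is affine, the root of each tree has either one child and weight $Q=1$, or no children and weight $Q=I(Y^*=k)$. The bounds (B.2) and (B.3) hold as before, and Lemma 2 covers both kinds of root. Step 5 therefore applies with $M=n$. The last assertion follows as in Theorem 3(c). ∎
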